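\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}\hspace{0cm}}{\hfill$\Box$\end{trivlist}}
\def\Re{\mathop{\rm Re}}
\def\Im{\mathop{\rm Im}}
\def\R{\mathbb{R}}

\begin{document}
\title{Dynamical systems gradient method for the Calder\'on problem:\\
failure of local convergence in a spherical shell}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The gradient version of the Dynamical Systems Method (DSM), stopped by the discrepancy principle, solves injective linear ill-posed equations from any initial guess. It is proved that for the Calder\'on problem in a spherical shell in $\R^d$, $d\ge2$, the method is not even locally convergent. Let $y$ be a Baire generic smooth radial conductivity that is close to $|x|^{2-d}$ and equals it near the boundary. Then there are radial initial guesses, tending to $y$ in $C^\infty$, from which the misfit stays above a positive constant for all time. For exact or rotation invariant noisy data, and for small noise levels, the discrepancy level is never reached. The cause is that the sublevel sets of the misfit are disconnected in the class of radial conductivities. Therefore the result extends to the Landweber iteration with the usual step sizes and to every descent path that preserves radial symmetry.
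\end{abstract}

\section{Introduction}

The Dynamical Systems Method \cite{R} solves an equation $F(u)=f$ by following a differential equation for large time. Its gradient version is
\begin{equation}\label{flow}
\dot u=-F'(u)^*(F(u)-f_\delta),\qquad u(0)=u_0,\qquad \|f_\delta-f\|\le\delta .
\end{equation}
For a bounded linear $F$, Hoang and Ramm \cite{HR} proved that the discrepancy equation
\begin{equation}\label{dp}
\|F(u(t))-f_\delta\|=C\delta,\qquad 1<C<2,
\end{equation}
has a solution $t_\delta$ if the initial misfit exceeds $C\delta$. They also proved that $u(t_\delta)$ tends to the minimal-norm solution $y$ if $u_0$ is orthogonal to the null space. They proposed the method as an alternative to Variational Regularization (VR), and suggested that it might be improved by preconditioning.

For a nonlinear $F$ one expects the same conclusions when $u_0$ is close to $y$. They hold, for $C$ large enough, under the tangential cone condition; see \cite{T} for the flow and \cite{HNS} for its Euler discretization, the Landweber iteration. The best known problem not covered by this theory is the Calder\'on problem of electrical impedance tomography. For it the cone condition was verified in finite-dimensional settings \cite{LR,dHQS} and for ordered pairs of conductivities \cite{K2}. Weaker conditions were introduced in \cite{K1} with this problem in mind. Convergent variational and Newton type methods were obtained in \cite{Ka} by enlarging the parameter space and adding a penalty. In \cite{K2} the general question is recorded as open, together with the common belief that the Landweber iteration does converge. Local minima of the misfit for finitely many unknowns are discussed in \cite{H,APP}.

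Our purpose is to disprove local convergence for the Calder\'on problem in a spherical shell (an annulus if $d=2$). We find smooth radial conductivities $y$, and radial $u_n\to y$ in $C^\infty$, such that every radial path from $u_n$ to $y$ must raise the misfit far above its initial value (Theorem~\ref{t1}). No a priori bound is imposed on the path. Consequently, the DSM started at $u_n$ does not converge to $y$ (Theorem~\ref{t2}), and equation \eqref{dp} has no solution for small $\delta$ and rotation invariant data (Theorem~\ref{t3}). No rotation invariant preconditioner can change this. In particular, no nonlinearity condition that implies local convergence can hold at $y$.

The mechanism is the following. A rapid oscillation of the conductivity is almost invisible in the linearized data; this is the source of Mandache's instability \cite{M}. However, a few moments of its power spectrum are well visible in the current that crosses the shell. Since the oscillation is confined to the shell, five such moments can determine its envelope up to a phase and a mirror image. The oscillation and its mirror image then lie in different wells of the misfit.

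Several tools are borrowed. The link between radial impedance tomography and one-dimensional scattering, and the nonlinear Plancherel formula, are found in \cite{S,SWG,TT}. Prescribing the scattering coefficient $b$ in order to obtain a compactly supported medium is known as $b$-modulation \cite{W}. The mirror ambiguity is classical in phase retrieval \cite{Wa}. We prove what we need from these theories.

Section 2 contains the results. Sections 3 and 4 contain the proof of Theorem~\ref{t1}.

\section{Results}

Let $\Omega=\{x\in\R^d:1<|x|<e^h\}$, where $d\ge2$ and $h>0$. For a positive conductivity $u$, let $F(u)$ be the Dirichlet-to-Neumann map of $\mathop{\rm div}(u\nabla v)=0$ on the whole of $\partial\Omega$. Let $X=H^s(\Omega)$, $s>d/2$, with any rotation invariant Hilbert norm. Let $Y$ be the space of Hilbert--Schmidt operators $H^m(\partial\Omega)\to H^{-m}(\partial\Omega)$, $m\ge d$, the boundary norms being defined by spherical harmonics. Then $F:X_+\to Y$ is real analytic on the open set $X_+$ of positive elements of $X$. Thus \eqref{flow} has a unique maximal solution in $X_+$.

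\subsection{Radial conductivities}

Write a radial conductivity as $|x|^{2-d}\sigma(z)$, where $z=h^{-1}\log|x|$, and call $\sigma$ its profile. We use the same letter for a radial conductivity and its profile. Let $\mathcal S$ be the set of all positive absolutely continuous functions on $[0,1]$, with the topology of uniform convergence. The profiles of radial elements of $X_+$ belong to $\mathcal S$.

On spherical harmonics of degree $\ell$ the conductivity equation becomes
\begin{equation}\label{ode}
(\sigma\varphi')'=\kappa^2\sigma\varphi,\qquad \kappa=\kappa_\ell:=h\sqrt{\ell(\ell+d-2)} .
\end{equation}
For $\kappa\ge0$, let $\Lambda_\sigma(\kappa)$ be the symmetric nonnegative $2\times2$ matrix that maps $(\varphi(0),\varphi(1))$ to $(-\sigma\varphi'(0),\sigma\varphi'(1))$. Then $\|F(\sigma)-F(\tilde\sigma)\|_Y=D(\sigma,\tilde\sigma)$, where
\begin{equation}\label{D}
D(\sigma,\tilde\sigma)^2:=\sum_{\ell\ge0}\omega_\ell\,|\Lambda_\sigma(\kappa_\ell)-\Lambda_{\tilde\sigma}(\kappa_\ell)|^2
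\end{equation}
and $|\cdot|$ is the Frobenius norm. All we use about the positive weights is that $\omega_\ell$ and $1/\omega_\ell$ grow at most polynomially.

For a closed interval $J$, let $C_J^\infty$ be the Fr\'echet space of real smooth functions on $\R$ that vanish outside $J$.

\begin{thm}\label{t1}
There are a closed interval $J\subset(0,1)$, an open neighborhood $\mathcal V\subset\mathcal S$ of the constant $1$ in $1+C^\infty_J$, and a dense $G_\delta$ set $\mathcal R\subset\mathcal V$ with the following property. For every $y\in\mathcal R$ there are $u_n\in\mathcal V$ and $\varepsilon_n\in(0,\frac12)$, $n\ge1$, such that
$$
u_n\to y\ \hbox{ in }C^\infty,\qquad D(u_n,y)<\varepsilon_n^{\,n+1},
$$
and the connected component $W_n$ of $u_n$ in $\{\sigma\in\mathcal S:D(\sigma,y)\le\varepsilon_n\}$ satisfies
$$
\delta_n:=\inf_{\sigma\in W_n}D(\sigma,y)>0,\qquad \inf_{\sigma\in W_n}\|\sigma-y\|_\infty>0 .
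$$
\end{thm}

The proof is completed in Section~\ref{last}. In the rest of this section $y\in\mathcal R$ and $f=F(y)$. Let $U_n\subset X_+$ be a ball around $u_n$ in the radial subspace of $X$ on which $\|F(u)-f\|<\varepsilon_n/2$. Then $U_n\subset W_n$.

\subsection{Exact data}

\begin{thm}\label{t2}
Let $u_0\in U_n$ and $f_\delta=f$. The solution of \eqref{flow} satisfies
\begin{equation}\label{stall}
\inf_t\|F(u(t))-f\|\ge\delta_n,\qquad \inf_t\|u(t)-y\|_\infty>0,
\end{equation}
where $t$ ranges over its whole interval of existence. The same is true for every continuous path of radial elements of $X_+$ that starts at $u_0$ and along which the misfit does not exceed $\varepsilon_n$.
\end{thm}

\begin{proof}
Such a path is a connected subset of the sublevel set, so it lies in $W_n$. This gives \eqref{stall}. The orthogonal group acts isometrically on $X$ and on $Y$, commutes with $F$, and fixes $f$. Hence the gradient of $\Phi(u):=\frac12\|F(u)-f\|^2$ at a radial point is radial, and the solution of \eqref{flow} is radial. Along it $\Phi$ does not increase. Theorem~\ref{t2} is proved.
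\end{proof}

\begin{rem}\label{r1}{\rm
Let $\nabla\Phi$ have Lipschitz constant $L_0$ on a ball in $X_+$. Consider the Landweber iteration $u^{k+1}=u^k-\lambda_k\nabla\Phi(u^k)$, with $u^0\in U_n$ and $0<\lambda_k\le2/L_0$. If $u^k$ and $u^{k+1}$ lie in the ball, then $\Phi\le\Phi(u^k)$ on the segment between them. So the iterates either leave the ball or satisfy \eqref{stall}.

Theorem~\ref{t2} also covers the flows $\dot u=-P(t)\nabla\Phi(u)$ with $P(t)\ge0$ commuting with rotations, for example the Levenberg--Marquardt flow. The parameter space may be replaced by $|x|^{2-d}+H^s_0(\Omega)$.}
\end{rem}

\begin{rem}{\rm
The inequality $\langle F'(u)(u-y),F(u)-f\rangle\ge0$, which is the weakest form of the cone condition in \cite{K2}, fails in every neighborhood of $y$. Otherwise the misfit would not increase along the segment from $u_n$ to $y$ for large $n$.}
\end{rem}

\subsection{Noisy data and the discrepancy principle}

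\begin{thm}\label{t3}
Let $u_0\in U_n$, $C>1$, and $0<\delta<\min\{\varepsilon_n/4,\ \delta_n/(C+1)\}$. Let $f_\delta\in Y$ be rotation invariant, with $\|f_\delta-f\|\le\delta$; the choice $f_\delta=f$ is allowed. Then equation \eqref{dp} has no solution. Moreover, $\|u(t)-y\|_\infty$ is bounded below by a positive constant independent of $t$, $\delta$ and $f_\delta$. Thus no other stopping rule gives convergence to $y$.
\end{thm}

\begin{proof}
As before, $u(t)$ is radial and $\|F(u(t))-f_\delta\|$ does not increase. Therefore
$$\|F(u(t))-f\|\le\|F(u_0)-f\|+2\delta\le\varepsilon_n,$$
and $u(t)\in W_n$. It follows that $\|F(u(t))-f_\delta\|\ge\delta_n-\delta>C\delta$. The last claim follows from Theorem~\ref{t1}. Theorem~\ref{t3} is proved.
\end{proof}\section{Computing the data from scattering coefficients}

From now on $x$ denotes a real frequency, and $\hat B(\zeta):=\int B(z)e^{-i\zeta z}dz$.

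\subsection{The coefficients $a$ and $b$}

For $\sigma\in\mathcal S$ and $\kappa\in\mathbb C$ consider the system
\begin{equation}\label{sys}
\varphi'=\kappa\chi/\sigma,\qquad \chi'=\kappa\sigma\varphi,\qquad w_\pm:=(\varphi\pm\chi)/2 ,
\end{equation}
which is equivalent to \eqref{ode} if $\kappa\ne0$. Take the solution with $w_+(0)=1$, $w_-(0)=0$, and put
$$
\zeta=2i\kappa,\qquad a(\zeta):=e^{-\kappa}w_+(1),\qquad b(\zeta):=e^{\kappa}w_-(1),\qquad \nu(x):=\log(1+|b(x)|^2).
$$
The functions $a=a_\sigma$ and $b=b_\sigma$ are entire, and their values depend continuously on $\sigma\in\mathcal S$. The function $\nu$ is even.

\begin{lem}\label{l1}
In the half-plane $\Im\zeta\ge0$ the function $a$ is bounded and $|a|\ge1$. On $\R$ one has $|a|^2=1+|b|^2$, and on $\mathbb C$ one has $|b(\zeta)|\le c_\sigma e^{(\Im\zeta)_+}$. For $\kappa>0$,
\begin{equation}\label{trace}
\log a(2i\kappa)=\frac\kappa\pi\int_\R\frac{\nu(x)\,dx}{x^2+4\kappa^2},
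\end{equation}
\begin{equation}\label{S}
S_\sigma(\kappa):=2\kappa(\kappa+\Lambda_\sigma(\kappa))^{-1}-I
=\frac1{a(2i\kappa)}\begin{pmatrix}-b(-2i\kappa)&e^{-\kappa}\\ e^{-\kappa}&e^{-2\kappa}b(2i\kappa)\end{pmatrix}.
\end{equation}
\end{lem}

\begin{proof}
Let $E=\sigma|\varphi|^2+|\chi|^2/\sigma$ and $Q=\Re(\varphi\bar\chi)=|w_+|^2-|w_-|^2$. Then $E\ge2|Q|$, and \eqref{sys} gives
$$
Q'=(\Re\kappa)E,\qquad E'\le(|\sigma'|/\sigma+2|\Re\kappa|)E .
$$
The second relation gives the upper bounds on $a$ and $b$. The first gives $Q(1)\ge e^{2\Re\kappa}$ if $\Re\kappa\ge0$, with equality if $\Re\kappa=0$. Hence $|a|\ge1$, and $|a|^2=1+|b|^2$ on $\R$. The bounded harmonic function $\log|a|$ is the Poisson integral of $\nu/2$. Since $a$ is real on the imaginary axis and $a(0)=1$, this proves \eqref{trace}.

For any solution of \eqref{sys}, the matrices $\kappa+\Lambda_\sigma$ and $\kappa-\Lambda_\sigma$ map $(\varphi(0),\varphi(1))$ to $2\kappa(w_-(0),w_+(1))$ and $2\kappa(w_+(0),w_-(1))$, respectively. So the symmetric matrix $S_\sigma$ maps $(w_-(0),w_+(1))$ to $(w_+(0),w_-(1))$. The solution that defines $a$ and $b$ gives its second column. By the symmetry $(\kappa,\chi)\to(-\kappa,-\chi)$, the solution with $w_+(0)=0$, $w_-(0)=1$ has $w_+(1)=e^\kappa b(-2i\kappa)$. This gives the remaining entry.
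\end{proof}

Note that \eqref{S} implies
\begin{equation}\label{res}
S_{\tilde\sigma}-S_\sigma=2\kappa(\kappa+\Lambda_\sigma)^{-1}(\Lambda_\sigma-\Lambda_{\tilde\sigma})(\kappa+\Lambda_{\tilde\sigma})^{-1}.
\end{equation}
The next lemma will replace a priori bounds on $\sigma$.

\begin{lem}\label{l2}
Let $\tau(\zeta)=\tau_+(\Im\zeta)_++\tau_-(-\Im\zeta)_+$, where $0\le\tau_\pm\le2$. If $g$ is entire and $|g|e^{-\tau}$ is bounded, then
$$
\log(1+|g(\zeta)|^2)\le c_0(1+|\Im\zeta|)e^{2\tau(\zeta)}\int_\R\frac{\log(1+|g(x)|^2)}{1+(\Re\zeta-x)^2}\,dx,
$$
where $c_0$ is an absolute constant.
\end{lem}

\begin{proof}
In each half-plane $|g|e^{-\tau}$ is the modulus of a bounded analytic function. So $\log(1+|g|^2e^{-2\tau})$ is bounded and subharmonic there, and does not exceed the Poisson integral $P$ of $\log(1+|g(x)|^2)$. Since $\log(1+\lambda v)\le\lambda\log(1+v)$ for $\lambda\ge1$ and $v\ge0$, we get $\log(1+|g|^2)\le e^{2\tau}P$ off the real axis.

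The left side is subharmonic in $\mathbb C$. Average over the unit disc centered at $\zeta$. On this disc $\tau\le\tau(\zeta)+2$, and the average of the kernel $|\Im\zeta'|/|\zeta'-x|^2$ is at most a constant times $(1+|\Im\zeta|)/(1+(\Re\zeta-x)^2)$.
\end{proof}

\begin{lem}\label{l3}
If $y,\sigma_j\in\mathcal S$ and $D(\sigma_j,y)\to0$, then $b_{\sigma_j}\to b_y$ locally uniformly in $\mathbb C$.
\end{lem}

\begin{proof}
By \eqref{res}, $S_{\sigma_j}(\kappa_\ell)\to S_y(\kappa_\ell)$ for each $\ell\ge1$. In particular, $a_{\sigma_j}(2i\kappa_1)$ is bounded. By \eqref{trace} and Lemma~\ref{l2}, the functions $b_{\sigma_j}$ are locally uniformly bounded.

By Lemma~\ref{l1} and the maximum principle for bounded functions, $1/a_{\sigma_j}(\zeta)$ and $b_{\sigma_j}(-\zeta)/a_{\sigma_j}(\zeta)$ have modulus at most $1$ in the upper half-plane. At the points $2i\kappa_\ell$ they converge to the corresponding functions for $y$. These points violate the Blaschke condition, because $\sum_{\ell\ge1}1/\kappa_\ell=\infty$. So the convergence holds in the whole upper half-plane. Hence $b_{\sigma_j}\to b_y$ in the lower half-plane, and Vitali's theorem completes the proof.
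\end{proof}

\subsection{Profiles with a prescribed coefficient $b$}

Let $J=[z_0,1-z_0]$, where $0<z_0<\frac12$, and let $\mathcal G:=\{G\in C^\infty_J:\|G'\|_{L^1}<\frac14\}$.

\begin{lem}\label{l4}
There is a homeomorphism $G\mapsto\sigma[G]$ of $\mathcal G$ onto an open neighborhood $\mathcal V$ of $1$ in $1+C_J^\infty$, such that $\frac12\le\sigma[G]\le2$ and $b_{\sigma[G]}(\zeta)=i\zeta\hat G(\zeta)$.
\end{lem}

\begin{proof}
Let $\sigma\in1+C^\infty_J$ be positive and $p=\sigma'/(2\sigma)$. The functions $v_\pm=(\sigma^{1/2}\varphi\pm\sigma^{-1/2}\chi)/2$ satisfy $v_\pm'=\pm\kappa v_\pm+pv_\mp$, and they equal $w_\pm$ at $z=0,1$. Iteration gives
$$
b(\zeta)=\sum_{k\ {\rm odd}}\ \int_{z_1<\dots<z_k}p(z_1)\cdots p(z_k)\,e^{-i\zeta(z_1-z_2+\dots+z_k)}\,dz_1\cdots dz_k .
$$
For any real $p\in L^1(\R)$ and real $\zeta$, this series is the Fourier transform of a real function $\mathcal Np\in L^1(\R)$. The $k$-th term of $\mathcal N$ comes from a symmetric $k$-linear map of norm at most $1/k!$, and the first term is $p$. The map $\mathcal N$ commutes with translations. It preserves the class of functions supported in $J$, since the alternating sum lies in $[z_1,z_k]$. Also, $\int\mathcal Np=\sinh\int p$.

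If $\|B\|_{L^1}<\frac14$, then $p\mapsto B+p-\mathcal Np$ is a contraction of the ball $\|p\|_{L^1}\le\frac12$, and its fixed point $\mathcal N^{-1}B$ has norm less than $0.3$. The map $\mathcal N^{-1}$ commutes with translations and preserves supports in $J$. It is smooth in $L^1$ by the implicit function theorem.

A function has all its derivatives in $L^1$ if and only if its translates form a smooth curve in $L^1$. By the chain rule, $\mathcal N$ and $\mathcal N^{-1}$ are therefore continuous in the topology of $C_J^\infty$. Put $\sigma[G](z):=\exp(2\int_0^z\mathcal N^{-1}G')$. Since $\int p=0$ if and only if $\int\mathcal Np=0$, this is a homeomorphism onto the open set
$$
\mathcal V=\{\sigma\in1+C_J^\infty:\ \sigma>0,\ \|p\|_{L^1}<\tfrac12,\ \|\mathcal Np\|_{L^1}<\tfrac14\}.
$$
Finally, $|\log\sigma[G]|<0.6<\log 2$.
\end{proof}

\begin{lem}\label{l5}
Let $G,H\in\mathcal G$. Suppose that $\int_\R\big||\hat G|^2-|\hat H|^2\big|dx\le\eta$, and that for all $\kappa>0$
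$$
\Big|\int(G-H)e^{-2\kappa z}dz\Big|+\Big|\int(G-H)e^{-2\kappa(1-z)}dz\Big|\le\eta e^{-2z_0\kappa}.
$$
Then $D(\sigma[G],\sigma[H])\le c_1\eta$, where $c_1$ does not depend on $G$ and $H$. In particular, $D$ is continuous on $\mathcal V\times\mathcal V$.
\end{lem}

\begin{proof}
The two functions $\nu$ differ by at most $x^2\big||\hat G|^2-|\hat H|^2\big|$. By \eqref{trace}, the two values of $1/a(2i\kappa)\in(0,1]$ differ by at most $\kappa\eta$. For $\sigma[G]$ one has
$$
b(-2i\kappa)=\int G'e^{-2\kappa z}dz,\qquad e^{-2\kappa}b(2i\kappa)=\int G'e^{-2\kappa(1-z)}dz .
$$
Each of these numbers has modulus at most $e^{-2z_0\kappa}$, and changes by at most $2\kappa\eta e^{-2z_0\kappa}$ when $G$ is replaced by $H$. So the entries of the two matrices \eqref{S} differ by at most $3\kappa\eta e^{-2z_0\kappa}$.

By the Dirichlet principle, $0\le\Lambda_{\sigma}\le2\Lambda_1\le2(2+\kappa)$ for $\sigma\in\mathcal V$. Thus \eqref{res} gives
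$$
|\Lambda_{\sigma[G]}(\kappa)-\Lambda_{\sigma[H]}(\kappa)|\le{\rm const}\cdot(1+\kappa)^2e^{-2z_0\kappa}\eta .
$$
By continuity this holds also for $\kappa=0$. Substitute it in \eqref{D}.
\end{proof}

\section{Construction of the wells}

\subsection{On the choice of the envelope}

For a complex function $A\in H_0^2(0,1)$, extended by zero, denote
$$
\mu_k(A):=\int_\R\xi^k|\hat A(\xi)|^2d\xi\quad(0\le k\le4),\qquad
I(A):=\Im\big(\overline{\hat A(0)}\,\hat A(6\pi)\big).
$$
We write $A\preceq\tilde A$ if $\mu_k(A)=\mu_k(\tilde A)$ for $k\le3$ and $\mu_4(A)\le\mu_4(\tilde A)$.

A compactly supported function $A$ is called Gevrey if $\|A^{(k)}\|_\infty\le c_A^{k+1}k!^2$ for all $k$. Integration by parts gives $\hat A(\xi)=O(e^{-c\sqrt{|\xi|}})$ on $\R$, with some $c>0$. Gevrey functions supported in $(0,1)$ are dense in $H^2_0(0,1)$, and those supported in $J$ are dense in $C_J^\infty$. To see this, shrink the support by a dilation and convolve with a Gevrey mollifier.

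\begin{lem}\label{l6}
There is a Gevrey function $A_+$, supported in $(0,1)$, such that $I(A_+)>0$, and $I(A)\ne0$ for every $A\in H^2_0(0,1)$ with $A\preceq A_+$.
\end{lem}

\begin{proof}
Let $c_j=\hat A(2\pi j)$ be the Fourier coefficients of $A\in H^2_0(0,1)$. The periodic extension of $A$ is locally in $H^2$, so
$$\mu_k(A)=(2\pi)^{k+1}\sum_j j^k|c_j|^2,\qquad 0\le k\le4.$$
Let $A_0(z):=(1-e^{2\pi iz})^2(1+ie^{2\pi iz})$ on $[0,1]$. Its nonzero coefficients are $(c_0,\dots,c_3)=(1,\,i-2,\,1-2i,\,i)$, and $I(A_0)=1$.

Suppose that $A\preceq A_0$. Then
$$\sum_j j(j-1)(j-2)(j-3)|c_j|^2\le0.$$
The weight is positive at all integers other than $0,1,2,3$, so only $c_0,\dots,c_3$ can be nonzero. The first four moments give $(|c_0|^2,\dots,|c_3|^2)=(1,5,5,1)$. The conditions $A(0)=A'(0)=0$ give $c_1=c_3-2c_0$. Hence $\Re(\bar c_0c_3)=0$ and $|I(A)|=1$.

Now take Gevrey functions $A_j$, supported in $(0,1)$, with $A_j\to A_0$ in $H^2$. Then $I(A_j)\to1$. If the lemma were false, then for all large $j$ there would be $\tilde A_j\preceq A_j$ with $I(\tilde A_j)=0$. The sequence $\tilde A_j$ is bounded in $H^2_0(0,1)$, so a subsequence converges weakly in $H^2$ and strongly in $H^1$. Its limit $A$ satisfies $A\preceq A_0$ and $I(A)=0$, which is impossible.
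\end{proof}

Fix $A_+$, and choose $z_0$ so that $J=[z_0,1-z_0]$ contains its support. This defines $J$ and $\mathcal V$ in Theorem~\ref{t1}. The mirror image $A_-(z):=\overline{A_+(1-z)}$ satisfies $\hat A_-(\xi)=e^{-i\xi}\overline{\hat A_+(\xi)}$ on $\R$. Therefore
\begin{equation}\label{mirror}
|\hat A_-|=|\hat A_+|\ \hbox{ on }\R,\qquad I(A_-)=-I(A_+)<0 .
\end{equation}

\subsection{Two wells at one frequency}

For $K>0$ define a continuous function on $\mathcal S$ by
$$
I_K(\sigma):=\Im\big(\overline{b_\sigma(K)}\,b_\sigma(K+6\pi)\big).
$$

\begin{prop}\label{p1}
Fix a Gevrey function $G_0\in\mathcal G$ and an integer $M\ge1$. Put
$$
\alpha:=K^{-M},\qquad G_\pm(z):=G_0(z)+\frac{2\alpha}K\Re\big(A_\pm(z)e^{iKz}\big),\qquad\sigma_\pm:=\sigma[G_\pm].
$$
There is $c>0$ such that for all sufficiently large $K$:
\begin{enumerate}
\item[\rm(i)] $I_K(\sigma_-)<0<I_K(\sigma_+)$ and $D(\sigma_+,\sigma_-)\le e^{-c\sqrt K}$;
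\item[\rm(ii)] $I_K(\sigma)\ne0$ for every $\sigma\in\mathcal S$ with $D(\sigma,\sigma_+)\le2e^{-K^{1/4}}$.
\end{enumerate}
\end{prop}

\begin{proof}
The constants $c>0$, and those implied by $\lesssim$, do not depend on $K$ or $\sigma$. For large $K$ one has $G_\pm\in\mathcal G$. The coefficients of $\sigma_\pm$ are $b_\pm(x)=ix\hat G_\pm(x)$, where
\begin{equation}\label{Gpm}
\hat G_\pm(x)=\hat G_0(x)+\frac\alpha K\hat A_\pm(x-K)+\frac\alpha K\overline{\hat A_\pm(-x-K)} .
\end{equation}
Thus $b_\pm(K+\xi)/\alpha\to i\hat A_\pm(\xi)$ as $K\to\infty$, and $\alpha^{-2}I_K(\sigma_\pm)\to I(A_\pm)$. This gives the signs in (i).

In $|\hat G_+|^2-|\hat G_-|^2$ the squares of the three terms of \eqref{Gpm} cancel, by \eqref{mirror}. Each mixed product is $\lesssim e^{-c\sqrt{|x-x_1|}-c\sqrt{|x-x_2|}}$, where $|x_1-x_2|\ge K$. So its integral is $\lesssim e^{-c\sqrt K/2}$. Integrating by parts $k$ times, one gets
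$$
\Big|\int A_\pm e^{iKz}e^{-2\kappa z}dz\Big|\le K^{-k}\|A_\pm^{(k)}\|_\infty\,e^{-2z_0\kappa},
$$
and the same bound with $e^{-2\kappa(1-z)}$ in the integrand. Take $k$ to be the integer part of a small multiple of $\sqrt K$. Then Lemma~\ref{l5} completes the proof of (i).

Suppose that (ii) is false. Then, along a sequence $K\to\infty$, there are $\sigma=\sigma_K\in\mathcal S$ with $D(\sigma,\sigma_+)\le2e^{-K^{1/4}}$ and $I_K(\sigma)=0$. Let $a,b,\nu$ correspond to $\sigma$, and $a_+,b_+,\nu_+$ to $\sigma_+$.

\medskip
{\it Step 1. The data determine five moments of $\nu$ near $K$.} Put
$$
L:=\lceil K^{1/5}\rceil,\qquad N:=5M+40,\qquad \theta_j:=2\kappa_{L+j}\quad(1\le j\le N).
$$
Then $L\lesssim\theta_j\lesssim L$, and the numbers $\theta_j^2$ are at least $h^2$ apart.

Since $|b_+|\le1$ on $\R$, formula \eqref{trace} gives $a_+(2i\kappa)\le2$. So the off-diagonal entry of $S_{\sigma_+}(\kappa)$ is at least $e^{-\kappa}/2$. By \eqref{D} and \eqref{res}, for $\kappa=\kappa_{L+j}$ it differs from that of $S_\sigma(\kappa)$ by at most $K^{O(1)}e^{-K^{1/4}}$. Since $L=o(K^{1/4})$, taking logarithms and using \eqref{trace} gives, for large $K$,
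\begin{equation}\label{samples}
\Big|\int_0^\infty\frac{\nu(x)-\nu_+(x)}{x^2+\theta_j^2}\,dx\Big|\le e^{-K^{1/4}/2},\qquad1\le j\le N .
\end{equation}
For $x>0$ define
$$
v(x):=\frac{K(x^2-K^2)}{2x^2},\qquad \rho(x):=\frac{K^2}{x^2}\prod_{j=1}^N\frac{x^2}{x^2+\theta_j^2}.
$$
The function $v$ is increasing, and $v(K+\xi)\to\xi$, $\rho(K+\xi)\to1$ locally uniformly in $\xi$. For $0\le k\le4$, the product $v^k\rho$ is a linear combination of the fractions $1/(x^2+\theta_j^2)$, with coefficients of size $K^{O(1)}$. Hence \eqref{samples} implies
\begin{equation}\label{diff}
\int_0^\infty v^k\rho\,(\nu-\nu_+)\,dx=o(\alpha^2).
\end{equation}

Let us compute the integral with $\nu_+$. On $(0,K/2)$ one has
$$
|v|^k\rho\lesssim K^{14}L^{-2N}x^{2N-10},\qquad \nu_+\le|b_+|^2\lesssim x^2|\hat G_0(x)|^2+e^{-c\sqrt K}.
$$
This interval contributes $O(K^{14}L^{-2N})=O(K^{-2M-2})=o(\alpha^2)$. On $(K/2,\infty)$ one has $|v|\le3|x-K|$, $\rho\le4$, and
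$$b_+(x)/\alpha=i(x/K)\hat A_+(x-K)+O(e^{-c\sqrt x}).$$
Dominated convergence and \eqref{diff} now give
\begin{equation}\label{mom}
\alpha^{-2}\int_0^\infty v^k\rho\,\nu\,dx\to\mu_k(A_+),\qquad0\le k\le4 .
\end{equation}

\medskip
{\it Step 2. The functions $b(K+\xi)/\alpha$ form a normal family.} For $x\ge L$ one has $\rho\gtrsim K^2/x^2$. So \eqref{mom} with $k=0$ gives the first of the estimates
\begin{equation}\label{two}
\int_{|x|\ge L}\frac{K^2\nu(x)}{K^2+x^2}\,dx\lesssim\alpha^2,\qquad\int_{|x|\le L}\nu\,dx\lesssim1 .
\end{equation}
The second follows from \eqref{samples}, because
$$
\int_{|x|\le L}\nu\,dx\lesssim\int_\R\frac{\theta_1^2\,\nu\,dx}{x^2+\theta_1^2}\le\int_\R|b_+|^2dx+o(1)=2\pi\|G_+'\|_{L^2}^2+o(1).
$$
If $|x'|\le K$, then $(1+(x'-x)^2)^{-1}\lesssim K^2/(K^2+x^2)$ for all $x$. By \eqref{two} and Lemma~\ref{l2}, it follows that $|b|\lesssim1$ on $[-L,L]$.

Let $g(\zeta):=b(\zeta)\sin^N(\pi\zeta/(2K))$. Then $|g|\le|b|$ on $\R$, and $|g|\lesssim(L/K)^N$ on $[-L,L]$. Using \eqref{two} again, we get
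$$
\int_\R\frac{\log(1+|g(x)|^2)}{1+(K-x)^2}\,dx\lesssim L(L/K)^{2N}+\alpha^2\lesssim\alpha^2 .
$$
Apply Lemma~\ref{l2} to $g$, with $\tau_-=\pi N/(2K)$ and $\tau_+=1+\tau_-$. For all $\xi\in\mathbb C$ this yields
$$
\log(1+|g(K+\xi)|^2)\lesssim\alpha^2(1+|\xi|)^3\,e^{2(\Im\xi)_++\pi N|\Im\xi|/K}.
$$
At $\zeta=K+\xi$ the sine factor tends to $1$, locally uniformly in $\xi$. Hence, along a subsequence, $b(K+\xi)/\alpha$ converges locally uniformly in $\mathbb C$ to an entire function $\beta$, and
\begin{equation}\label{pw}
|\beta(\xi)|\lesssim(1+|\xi|)^{3/2}e^{(\Im\xi)_+}.
\end{equation}

\medskip
{\it Step 3. Passage to the limit.} One has $\alpha^{-2}\nu(K+\xi)\to|\beta(\xi)|^2$ locally uniformly on $\R$. By \eqref{mom} and Fatou's lemma, $\int\xi^4|\beta|^2d\xi\le\mu_4(A_+)$.

Fix $R>0$. For large $K$ one has $|v(x)|\ge R/2$ whenever $x>0$ and $|x-K|\ge R$. By \eqref{mom} with $k=4$, this region contributes $O(R^{k-4})$ to the left side of \eqref{mom} for $k\le3$. Letting $K\to\infty$ and then $R\to\infty$, we obtain
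$$\int_\R\xi^k|\beta|^2d\xi=\mu_k(A_+),\qquad 0\le k\le3.$$
So $\beta=\hat A$ with $A\in H^2(\R)$. By \eqref{pw} and the Paley--Wiener--Schwartz theorem, $A$ is supported in $[0,1]$. Thus $A\in H_0^2(0,1)$ and $A\preceq A_+$. But $I(A)=\lim\alpha^{-2}I_K(\sigma)=0$, contrary to Lemma~\ref{l6}. Proposition~\ref{p1} is proved.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}\label{last}

Fix a metric ${\rm dist}$ that defines the topology of $1+C_J^\infty$. Call a quadruple $(\sigma_+,\sigma_-,K,\varepsilon)$ admissible if $\sigma_\pm\in\mathcal V$, $0<\varepsilon<\frac12$, $I_K(\sigma_-)<0$, and $I_K$ does not vanish on $\{\sigma\in\mathcal S:D(\sigma,\sigma_+)\le2\varepsilon\}$. Let $O_n$ be the set of $y\in\mathcal V$ such that, for some admissible quadruple,
$$
{\rm dist}(y,\sigma_-)<1/n,\qquad D(y,\sigma_+)<\varepsilon,\qquad D(y,\sigma_-)<\varepsilon^{n+1},\qquad I_K(y)>0 .
$$
The set $O_n$ is open, because $D$ and $I_K$ are continuous on $\mathcal V$.

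Let us check that $O_n$ is dense. By Lemma~\ref{l4}, the profiles $\sigma[G_0]$ with Gevrey $G_0$ are dense in $\mathcal V$. In Proposition~\ref{p1}, $G_\pm\to G_0$ in $C^M$ as $K\to\infty$. Choosing first $M$ and then $K$ large, we place both $\sigma_\pm$ in any prescribed neighborhood of $\sigma[G_0]$. For large $K$ the quadruple $(\sigma_+,\sigma_-,K,\varepsilon)$ with $\varepsilon=e^{-K^{1/4}}$ is admissible, and $e^{-c\sqrt K}<\varepsilon^{n+1}$. So $\sigma_+\in O_n$ if the neighborhood has diameter less than $1/n$.

By Baire's theorem, $\mathcal R:=\bigcap_nO_n$ is a dense $G_\delta$ subset of $\mathcal V$. Let $y\in\mathcal R$. For each $n$ take a corresponding quadruple, and put $u_n:=\sigma_-$ and $\varepsilon_n:=\varepsilon$. Then $u_n\to y$ and $D(u_n,y)<\varepsilon_n^{n+1}$.

By the triangle inequality, $I_K$ does not vanish on $\{\sigma\in\mathcal S:D(\sigma,y)\le\varepsilon_n\}$. Hence $I_K<0$ on the connected set $W_n$, while $I_K(y)>0$. Suppose that $\sigma_j\in W_n$, and that either $\|\sigma_j-y\|_\infty\to0$ or $D(\sigma_j,y)\to0$. Then $I_K(\sigma_j)\to I_K(y)$, by continuity in the first case and by Lemma~\ref{l3} in the second. This is a contradiction. Theorem~\ref{t1} is proved. \hfill$\Box$

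\section{Concluding remarks}

For linear equations both the DSM gradient method and VR are convergent. For the Calder\'on problem in a shell, the DSM gradient method can fail however close the initial guess is to the solution. The obstruction lies in the misfit itself. It does not depend on the Sobolev norm that defines the gradient, and Theorem~\ref{t1} holds for all polynomial weights in the data norm. It does not affect VR with global minimization, whose convergence theory \cite{EKN} makes no use of descent paths.

Theorem~\ref{t1} can also be read as a statement about recovering $\sigma$ in \eqref{ode} from data at both endpoints. For that one-dimensional problem no symmetry assumption is involved, and failure occurs on open sets of initial guesses that accumulate at $y$.

For the Calder\'on problem the sets $U_n$ are open only within the radial class. We have not decided whether a nonradial perturbation of the initial guess, or of the data, lets the trajectory escape. The proof uses the current transmitted between two boundary components, so it does not apply to a ball. The levels $\varepsilon_n$ are extremely small, and our results do not contradict the good performance of gradient methods at practical noise levels. They show that a general local convergence theorem for the Calder\'on problem must restrict the domain, the solution or the initial guess, or else modify the method.

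\end{document}
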